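# Global tracking of strictly feasible trajectories for fully actuated mechanical systems with saturated inputs and position feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study trajectory tracking for frictionless, fully actuated mechanical systems with $n$ degrees of freedom, when the torques are confined to a given box and only positions are measured. The model is known and smooth, with potential energy bounded from below. The reference and its velocity are bounded, and its nominal torque keeps a positive, arbitrarily small, distance from the actuator limits.

If the potential forces also stay inside the box with a margin, a smooth observer-free controller with $n+2$ states achieves uniform global asymptotic and local exponential stability. If we assume instead only that zero torque is interior to the box, the actuators may be too weak to hold the system against gravity. A two-mode controller, started in a prescribed mode, then achieves global tracking with at most two switches and any prescribed asymptotic rate. Neither result needs global bounds on the inertia. Examples show that the margin on the nominal torque, the condition on zero torque, and the switching cannot be dropped in general. We also give a counterexample to the global tracking statement of van der Veen, Borja, and Scherpen.

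## 1 Introduction

Energy shaping and damping injection regulate a robotic arm globally with bounded torques and no velocity sensors, provided that the actuators dominate gravity [2]. Tracking is harder. A moving reference supplies energy to the error system through terms that are quadratic in the velocity error, and saturated damping cannot dominate them.

Without input bounds, global position-feedback tracking is treated in [3] with an observer and in [4] without one. With bounded inputs, the result of [5] is semi-global, and the global results of [6, 7] rely on viscous friction that is large relative to the reference speed. In [8], bounded global trackers are obtained by switching from a regulator to a local tracker. More recent velocity-free designs consider constant inertia matrices [9] or prescribed error envelopes [10]. Van der Veen, Borja, and Scherpen [1, Proposition 3] state that a saturated passivity-based law tracks globally without friction. Section 2.2 shows that this statement is false as it stands. To our knowledge, the existing global designs with bounded inputs all require actuators that dominate gravity.

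This paper proves that neither friction nor gravity domination is needed, as long as the nominal torque has a margin and zero torque is interior to the limits. Our results differ from the works above as follows.

- Relative to [1], Proposition 2 keeps the saturated feedback and its filter, modifies the feedforward, and adds two scalar states. For suitable gains it gives global convergence with an exponential rate. Gravity and the nominal torque need only fit the limits separately.
- Relative to [5–8], this controller is at once global, smooth, and independent of friction.
- Proposition 3 removes gravity domination, and even the boundedness of the potential forces assumed in [1], at the price of two switches.
- Proposition 4 shows that, with weak actuators, no locally Lipschitz controller can do this in general, even with full state measurements.

Several ingredients are borrowed. Time scaling under torque limits comes from [11, 12], and regulating before tracking from [8]. Output-based supervision of local and global controllers is studied in [13]. Controllability through recurrence is due to [14, 15], and our use of Ważewski's method follows [16]. We connect these ideas through Lemma 1, which bounds the velocity error from the *fraction of time* during which the position error is small.

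Section 2 formulates the problem, and Section 3 contains the designs and proofs. Section 4 applies them to the arm considered in [1]. Section 5 concludes.

## 2 Preliminaries and problem formulation

### 2.1 Model and control objectives

Consider the port-Hamiltonian system

$$
\dot q=\frac{\partial H}{\partial p},\qquad \dot p=-\frac{\partial H}{\partial q}+u,\qquad H=\tfrac12p^\top M^{-1}(q)p+V(q), \tag{1}
$$

with $q,p,u\in\mathbb R^n$. It satisfies $\dot H=\dot q^\top u$ and is equivalent to

$$
M(q)\ddot q+c(q,\dot q)+g(q)=u, \tag{2}
$$

where $g=\nabla V$ and $c$ is homogeneous quadratic in $\dot q$. We also write (2) as $\ddot q=f(q,\dot q,u)$. The following assumption holds throughout.

**Assumption 1.** $M$ and $V$ are smooth, $M(q)$ is positive definite for every $q$, and $V\ge0$.

The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $\tanh$ acts componentwise. The actuator box and its shrunken versions are

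$$
\mathcal U=\prod_{i=1}^n[\underline u_i,\overline u_i],\qquad \mathcal U_a=\prod_{i=1}^n[\underline u_i+a,\overline u_i-a].
$$

A *$B$-curve* is a $C^1$, piecewise $C^2$ function $r$ with $|r|,|\dot r|,|\ddot r|\le B$. Its torque is $u_r:=M(r)\ddot r+c(r,\dot r)+g(r)$.

**Definition 1 (Strictly feasible trajectory).** A smooth $q_d:[0,\infty)\to\mathbb R^n$ is *strictly feasible* if $q_d,\dot q_d$ are bounded and its torque $u_d$ takes values in $\mathcal U_a$ for some $a>0$.

By (2), such a trajectory is a $B_0$-curve for some $B_0>0$. We set $p_d=M(q_d)\dot q_d$ and $\tilde q=q-q_d(t)$.

**Problem setting.** For a strictly feasible $q_d$, we seek a controller with three properties.

- **O1.** It measures only $q$.
- **O2.** Its output $u$ always lies in $\mathcal U$.
- **O3.** Solutions exist for all $t\ge t_0\ge 0$, and an error vector $Y$ containing $(\tilde q,\dot{\tilde q})$ satisfies the following for some rate $\lambda>0$. For each $R>0$ there is $C_R$, independent of $t_0$, such that

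$$
|Y(t_0)|\le R\ \Longrightarrow\ |Y(t)|\le C_R\exp(-\lambda(t-t_0))\,|Y(t_0)|\quad\text{for all }t\ge t_0. \tag{3}
$$

**Remark 1.** Estimate (3) implies uniform global asymptotic stability and local exponential stability. Assumption 1 allows revolute joints, unbounded inertia matrices, and springs with unbounded forces.

### 2.2 Failure of the fixed feedforward

The law of [1, Proposition 3] is

$$
u_i=g_i(q)+u_{d,i}(t)-g_i(q_d(t))-\alpha_i\tanh(\beta_iz_i), \tag{4}
$$

where $z$ is a filter output and the positive gains are arbitrary.

**Proposition 1.** There is a system with $n=1$, $V=0$, and $M$ constant outside a compact interval, such that (4) fails to track $q_d=\sin\omega t$, $\omega>0$, globally whenever $\alpha_1\le\omega^2/4$, whatever the other gains.

*Proof.* Take $M$ smooth and positive, with $M=2-q$ on $[-1,1]$ and $M=1$ for $|q|\ge2$. Then

$$
u_d=M(q_d)\ddot q_d+\tfrac12M'(q_d)\dot q_d^2=\omega^2\left(\tfrac14-2\sin\omega t-\tfrac34\cos2\omega t\right).
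$$

Let $q(0)=3$ and $\dot q(0)=6\omega$. As long as $q\ge2$, we have $\ddot q\ge u_d-\omega^2/4$, and so

$$
\dot q(t)\ge6\omega+2\omega(\cos\omega t-1)-\tfrac38\omega\sin2\omega t\ge\omega .
$$

Hence $q(t)\ge3+\omega t$ for all $t\ge0$. ∎

For $\omega=1$ we have $\sup|u_d|=3$. With the limit $|u|\le13/4$, every amplitude allowed by the budget $\sup|u_d|+\alpha_1\le13/4$ therefore fails. Both controllers below succeed on this example.

The gap in [1] is that its desired dynamics (12) depend on the actual state, whereas its feedforward (13) is evaluated at the desired state. Its error system (16) omits the resulting mismatch.

## 3 Control design

Both controllers follow an auxiliary curve $r$ with a local tracker. When the position error $e:=q-r$ shows that the system is not following, they dissipate energy instead. We begin with the two lemmas that they share.

### 3.1 Velocity bounds from positions

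A fast motion may cross a small ball many times, but it cannot spend much of its time there. The next lemma, in the spirit of Nagumo's classical derivative bound, makes this precise without any prior bound on the speed.

**Lemma 1.** Let $B>0$ and $\nu\in(0,1]$. There exist $h\in(0,1]$ and $\delta\in(0,\nu]$ with the following property. On a closed interval $I$ of length $h$, let $r$ be a $B$-curve and let $q$ solve (2) with $u\in\mathcal U$. If $G=\{t\in I:|e(t)|\le\delta\}$ has measure at least $h/4$, then $|\dot e|\le\nu$ on all of $I$.

*Proof.* By (2), there is $b\ge1$, depending only on the model, $B$, and $\mathcal U$, such that

$$
|\ddot e|\le b(1+|\dot e|^2)\quad\text{whenever }|e|\le1.
$$

Set

$$
w_0=\frac\nu2,\qquad \ell=\frac{w_0^2}{10b},\qquad h=\frac{\ell}{w_0},\qquad \delta=\frac{\ell}{40}.
$$

Suppose that $|\dot e|\ge w_0$ throughout $G$. Fix $\tau\in G$, and put $w=|\dot e(\tau)|$ and $J_\tau=[\tau,\tau+\ell/w]$. On $J_\tau\cap I$, as long as $|\dot e(t)-\dot e(\tau)|\le w/2$, we have $|e|\le\delta+3\ell/2<1$ and $|\ddot e|\le4bw^2/w_0^2$. Integration improves the bound to $|\dot e(t)-\dot e(\tau)|\le2w/5$. By continuity, it holds on all of $J_\tau\cap I$, and there

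$$
|e(t)-e(\tau)|\ge w(t-\tau)/2 .
$$

Thus $t\in G\cap J_\tau$ implies $t-\tau\le4\delta/w=\ell/(10w)$. That is, $G$ occupies at most a tenth of $J_\tau$.

Cover $G$ from left to right by such intervals, starting each at the first point of $G$ at or after the end of the previous one. Finitely many suffice, since $\dot e$ is bounded on $I$. They have disjoint interiors, start in $I$, and have length at most $h$, so their total length is at most $2h$. Hence $G$ has measure at most $h/5$, a contradiction.

Therefore $|\dot e(\tau)|<w_0$ for some $\tau\in G$. Move from $\tau$ in either direction within $I$. As long as $|\dot e|\le\nu$, we have $|e|\le\delta+\nu h<1$ and $|\ddot e|\le2b$. This gives $|\dot e|\le w_0+2bh=3\nu/5$, and continuity completes the proof. ∎

### 3.2 Error system and local tracking

For $\alpha>0$ and $k\ge1$, define

$$
z=e+x_c,\qquad S_k(z)=\alpha\tanh(k^2z/\alpha),\qquad \dot x_c=-\tfrac1k\left(S_k(z)+k^2x_c\right). \tag{5}
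$$

This is the dynamic extension of [1] with a particular scaling of its gains. Write $\zeta=(e,\dot e,x_c)$. A standard frozen-coefficient argument shows that a large slope gives local tracking, however small $\alpha$ is.

**Lemma 2.** Let $\alpha,B,\lambda>0$ and $L\ge0$. There exist $k,K\ge1$ and $\nu\in(0,1]$ with the following property. On an interval starting at $t_1$, let $r$ be a $B$-curve and let $(q,x_c)$ solve (2), (5) with

$$
|u-u_r+S_k(z)|\le L|e|\quad\text{whenever }|e|\le1. \tag{6}
$$

If $|\zeta(t_1)|\le\nu$, then $|\zeta(t)|\le K\exp(-\lambda(t-t_1))|\zeta(t_1)|$ on that interval.

*Proof.* Let $\xi=(\xi_1,\xi_2,\xi_3)=(kz,\dot e,kx_c)$ and

$$
A(y)=\begin{bmatrix}-I&I&-I\\-M^{-1}(y)&0&0\\-I&0&-I\end{bmatrix}.
$$

For fixed $y$, the function $\frac12(|\xi_1|^2+\xi_2^\top M(y)\xi_2+|\xi_3|^2)$ has derivative $-|\xi_1+\xi_3|^2$ along $\dot\xi=A(y)\xi$. If this vanishes identically, then $\xi_3$ and $\xi_1$ are constant. Hence $\xi_2=0$, and then $\xi_1=\xi_3=0$. By LaSalle's principle, $A(y)$ is Hurwitz. The solution $P(y)>0$ of $A^\top P+PA=-I$ is thus smooth in $y$.

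Suppose that $|\xi|\le\varepsilon_k:=\min\{1/2,\alpha k^{-3/2}\}$. Since $ke=\xi_1-\xi_3$, we have $k|e|\le2|\xi|\le1$. The remainder $d=S_k(z)-k^2z$ satisfies $|d|\le k^3|\xi_1|^3/(3\alpha^2)\le|\xi|$. The exact error system is

$$
\dot\xi=kA(r)\xi+(-d,\Delta,-d),
$$

where

$$
\begin{aligned}
\Delta={}&f(q,\dot q,u_r)-f(r,\dot r,u_r)+M^{-1}(q)\left[u-u_r+S_k(z)-d\right]\\
&-k\left[M^{-1}(q)-M^{-1}(r)\right]\xi_1 .
\end{aligned}
$$

The arguments of $f$ and $M^{-1}$ lie in compact sets independent of $k$. Hence (6) and $k|e|\le2|\xi|\le1$ give $|\Delta|\le C_1|\xi|$. Since $|r|,|\dot r|\le B$, the function $W=\xi^\top P(r)\xi$ satisfies

$$
\dot W\le-(k-C_2)|\xi|^2,
$$

with $C_1,C_2$ independent of $k$ and $r$.

Fix $k\ge1+C_2+2\lambda\max_{|y|\le B}|P(y)|$. Then $\dot W\le-2\lambda W$ while $|\xi|\le\varepsilon_k$. The eigenvalues of $P(r)$ lie between two positive constants, so a small sublevel set of $W$ is contained in $\{|\xi|<\varepsilon_k\}$ and is forward invariant. The claim follows because $\zeta\mapsto\xi$ is linear and invertible. ∎

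### 3.3 Smooth saturated tracking controller

In this subsection we assume that, for some $\alpha>0$,

$$
u_d(t)\in\mathcal U_{2\alpha}\ \text{ for all }t\ge0,\qquad g(q)\in\mathcal U_{2\alpha}\ \text{ for all }q\in\mathbb R^n. \tag{7}
$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi=0$ on $(-\infty,1/2]$, $\phi=1$ on $[9/10,\infty)$, and $|\phi'|\le3$.

We add to (5) a clock $s\ge0$ and a state $\rho\in\mathbb R$ that records how often the measured errors have been small. Put $r=q_d(s)$, $\theta=s-t$, and

$$
\begin{aligned}
\dot s&=\sigma:=\phi(\rho)(1-\kappa\tanh\theta),\\
\dot\rho&=\kappa(\gamma-\rho),\qquad \gamma:=\phi\!\left(1-\frac{|e|^2+|x_c|^2}{\delta^2}\right).
\end{aligned} \tag{8}
$$

The derivative of $\sigma$ contains no velocity:

$$
\dot\sigma=\kappa\phi'(\rho)(\gamma-\rho)(1-\kappa\tanh\theta)-\kappa\phi(\rho)(\sigma-1)\operatorname{sech}^2\theta. \tag{9}
$$

With $\chi=\phi(1-|e|^2)$, the control law is

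$$
\begin{aligned}
v&=\sigma^2u_d(s)+(1-\sigma^2)g(q)+\dot\sigma\,p_d(s),\\
u&=(1-\chi)g(q)+\chi v-S_k(z).
\end{aligned} \tag{10}
$$

Let $D$ be the diameter of $\mathcal U$. The parameters are chosen in the following order, independently of the initial state.

1. Take $\kappa\in(0,1]$ with $\kappa(3D+7\sup|p_d|)\le\alpha$.
2. Take $k,K,\nu$ from Lemma 2 with $B=11B_0$, $\lambda=1$, and $L=3D+3\max_{|y|\le B_0+1}|\nabla^2V(y)|$.
3. Take $h,\delta$ from Lemma 1 for the pair $(11B_0,\nu/2)$.

**Proposition 2.** Let Assumption 1 hold, and let $q_d$ be strictly feasible with (7) satisfied. The smooth controller (5), (8), (10) satisfies O1–O3 with rate $\kappa$ and

$$
Y=(\tilde q,\ \dot{\tilde q},\ x_c,\ \rho-1,\ s-t),
$$

for all initial values of $q,p,x_c,\rho$ and all $s(t_0)\ge0$.

*Proof.* O1 follows from (9). We establish the rest in four steps.

*Step 1: input bounds.* We have $0\le\sigma\le1+\kappa\le2$, so $s$ stays nonnegative. Since $|\gamma-\rho|\le1$ wherever $\phi'(\rho)\ne0$, (9) gives $|\dot\sigma|\le7\kappa$. With $\sigma_1=\min\{\sigma,1\}$,

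$$
v=\left[\sigma_1^2u_d(s)+(1-\sigma_1^2)g(q)\right]+(\sigma^2-\sigma_1^2)(u_d(s)-g(q))+\dot\sigma p_d(s).
$$

The bracket lies in $\mathcal U_{2\alpha}$ by convexity. The other terms have total norm at most $3\kappa D+7\kappa\sup|p_d|\le\alpha$. Thus $v\in\mathcal U_\alpha$, and so $(1-\chi)g(q)+\chi v\in\mathcal U_\alpha$. Each component of $S_k$ has magnitude below $\alpha$, which proves O2.

Next, $\dot r=\sigma\dot q_d(s)$ and $\ddot r=\sigma^2\ddot q_d(s)+\dot\sigma\dot q_d(s)$. Hence $r$ is an $11B_0$-curve, with

$$
u_r=\sigma^2u_d(s)+(1-\sigma^2)g(r)+\dot\sigma p_d(s).
$$

It follows that

$$
u-u_r+S_k(z)=(1-\sigma^2)(g(q)-g(r))+(1-\chi)(g(q)-v).
$$

Because $|1-\sigma^2|\le3$ and $1-\chi\le3|e|^2$, condition (6) holds with the chosen $L$. So Lemmas 1 and 2 apply along every solution.

*Step 2: finite-time bounds.* Let $X=(\zeta,\rho-1,\theta)$. We have

$$
|\tilde q-e|\le B_0|\theta|,\qquad |\dot{\tilde q}-\dot e|\le B_0(3|\rho-1|+2|\theta|).
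$$

Thus $|X|$ and $|Y|$ are equivalent uniformly in time, and it suffices to prove (3) for $X$. Assume $|X(t_0)|\le R$. The energy

$$
E=\tfrac12\dot q^\top M(q)\dot q+\frac{\alpha^2}{k^2}\sum_{i=1}^n\ln\cosh\frac{k^2z_i}{\alpha}+\frac{k^2}{2}|x_c|^2
$$

satisfies

$$
\dot E=\chi\,\dot q^\top(v-g(q))-S_k(z)^\top\dot r-k|\dot x_c|^2. \tag{11}
$$

If $\chi\ne0$, then $|q|\le B_0+1$, and on that ball $M$ is uniformly positive definite. Therefore $\dot E\le C(1+E)$ for a fixed $C$.

A bound on $E$ bounds $z$ and $x_c$, hence $q$, and hence $\dot q$. Also $|\rho-1|\le\max\{R,1\}$ and $|\dot\theta|\le1$. So solutions exist for all future time, and on $[t_0,t_0+T]$ the norm $|X|$ has a bound depending only on $R$ and $T$.

*Step 3: the error becomes small in bounded time.* Suppose that $|\zeta|>\nu$ on $[t_0,t_0+T]$. We bound $T$ in terms of $R$.

In every subinterval of length $h$, the set $\{\gamma>0\}$ has measure less than $h/4$. Indeed, $|(e,x_c)|\le\delta\le\nu/2$ on that set. If its measure were at least $h/4$, Lemma 1 would give $|\dot e|\le\nu/2$, and hence $|\zeta|\le\nu$, on it. Integrating (8) over such a subinterval yields

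$$
\rho(t+h)\le\exp(-\kappa h)\rho(t)+\kappa h/4 .
$$

Since $\kappa h\le1$, we have $\kappa h/[4(1-\exp(-\kappa h))]<2/5$. Iteration gives

$$
\rho(t)\le(R+1)\exp(-\kappa(t-t_0-h))+2/5\qquad\text{on }[t_0,t_0+T].
$$

Thus there is $T_1=T_1(R)$ such that, if $T>T_1$, then $\rho\le1/2$ on $[t_0+T_1,t_0+T]$. On this interval $\sigma=\dot\sigma=0$, so $r$ is constant and $u=g(q)-S_k(z)$.

Consider the autonomous system (2), (5) with this input, regarding $r$ as a constant state with $|r|\le B_0$. By (11), $\dot E=-k|\dot x_c|^2$, and the sublevel sets of $E$ are compact. If $\dot x_c\equiv0$, then $S_k(z)=-k^2x_c$ is constant, so $z$ and $q$ are constant. Equation (2) then forces $S_k(z)=0$, whence $\zeta=0$.

By LaSalle's principle, every solution of this system enters the open set $\{|\zeta|<\nu\}$. By continuous dependence and a finite covering, the entry time is bounded on compact sets of initial states. Step 2 places the state at time $t_0+T_1$ in a compact set depending only on $R$. Hence $T\le T_1(R)+T_2(R)$ for some finite $T_2(R)$.

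*Step 4: convergence and recovery of the clock.* By Step 3, $|\zeta(t_1)|\le\nu$ for some $t_1$, with $t_1-t_0$ bounded in terms of $R$. Three exponential decays then begin in succession.

- From $t_1$ on, $\zeta$ decays at rate $1\ge\kappa$, by Lemma 2.
- Once $|\zeta|\le\delta/4$ permanently, $\gamma=1$, and $\rho-1$ decays at rate $\kappa$.
- Once also $\rho\ge9/10$, we have $\dot\theta=-\kappa\tanh\theta$, that is, $\frac{d}{dt}\sinh\theta=-\kappa\sinh\theta$.

The waiting times are bounded in terms of $R$. With Step 2, this gives $|X(t)|\le C_R'\exp(-\kappa(t-t_0))$, which proves (3) when $|X(t_0)|\ge\varepsilon_0:=\min\{\delta/(4K),1/10\}$. If $|X(t_0)|<\varepsilon_0$, all three decays hold from $t_0$, and (3) follows directly. ∎

**Remark 2.** The reference stops when the arm is not following it. Once the arm has been recovered, the reference restarts gently and removes the accumulated delay by running at most $1+\kappa$ times its nominal speed. The arm thus tracks $q_d(t)$ with its original timing.

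**Remark 3.** For symmetric limits, the worst-case budget for (4) is

$$
\sup|g_i|+\sup|u_{d,i}-g_i(q_d)|+\alpha_i\le\overline u_i .
$$

Condition (7) asks only that $\max\{\sup|g_i|,\sup|u_{d,i}|\}<\overline u_i$.

### 3.4 Steering with small torques

Without gravity domination, the arm may be unable to rest anywhere on the reference path. It can still reach the reference, by the recurrence argument of [14, 15]. We prove the version that we need, which has a common arrival time and uniform bounds.

**Lemma 3.** Let $\alpha>0$, and let $\mathcal K\subset\mathbb R^{2n}$ be a compact set of position–velocity pairs. There exist $T,B>0$ such that every point of $\mathcal K$ is joined to every point of $\mathcal K$ by a $B$-curve on $[0,T]$ with torque in $(-\alpha,\alpha)^n$.

*Proof.* Call an *arc* a $C^1$, piecewise $C^2$ curve on a compact interval of positive length with $\max_i\sup|u_{r,i}|<\alpha$. Write $y\rightsquigarrow y'$ if an arc leads from the state $y$ to the state $y'$. This relation is transitive, by concatenation.

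It is also open. Any small change of the two end states can be produced by adding a cubic polynomial that is small in $C^2$. The perturbed curves are arcs of the same duration, with a common bound on position, velocity, and acceleration.

Let $\varphi_t$ be the flow of (1) with $u=-\frac\alpha2\tanh q$. Its orbit segments are arcs. It is Hamiltonian, with potential

$$
V_*=V+\frac\alpha2\sum_{i=1}^n\ln\cosh q_i .
$$

Since $V\ge0$, the energy sublevel sets are compact. So the flow is complete, it preserves the volume $dq\,dp$, and Poincaré's recurrence theorem applies.

Fix $y$. By openness, $y$ has a neighborhood $O$ such that $y\rightsquigarrow\varphi_1(y')$ and $\varphi_{-1}(y')\rightsquigarrow y$ for all $y'\in O$. Recurrence provides $y_1\in O$ and $t>2$ with $\varphi_t(y_1)\in O$. Then

$$
y\rightsquigarrow\varphi_1(y_1)\rightsquigarrow\varphi_{t-1}(y_1)\rightsquigarrow y .
$$

Mutual reachability is therefore an equivalence relation with open classes. As $\mathbb R^{2n}$ is connected, there is only one class.

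Let $q_*$ minimize $V_*$. Then $g(q_*)=-\frac\alpha2\tanh q_*$, so resting at $y_*=(q_*,0)$ is an arc. By compactness, finitely many arcs and their cubic perturbations lead from all points of $\mathcal K$ to $y_*$, and from $y_*$ to all points of $\mathcal K$. Let $T$ exceed twice their longest duration. Concatenate an arc to $y_*$, a rest of suitable length, and an arc from $y_*$. ∎

### 3.5 Tracking without gravity domination

We now assume only that $q_d$ is strictly feasible and $0\in\operatorname{int}\mathcal U$. Choose $\alpha>0$ such that $\mathcal U_{2\alpha}$ contains $0$ and all $u_d(t)$. Fix any $\lambda>0$.

For each integer $N\ge1$, apply Lemma 3 to $\{|q|\le N+B_0,\ |\dot q|\le B_0\}$. This gives $T_N$ and $B_N$, where we may take $B_N\ge N+B_0$.

For $\bar t\ge0$ and $|\bar q|\le N$, the *plan from $(\bar t,\bar q)$* follows the curve of Lemma 3 from $(\bar q,0)$ at time $\bar t$ to $(q_d,\dot q_d)(\bar t+T_N)$, and equals $q_d$ afterwards. It is a $B_N$-curve with torque in $\mathcal U_\alpha$. For each $N$, the plans are assembled from a finite list of arcs, using the first that apply, together with cubic corrections.

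For $N\ge0$, choose:

- $k_N,K_N,\nu_N$ from Lemma 2, with $B=B_N$, $L=0$, and the given $\alpha,\lambda$;
- $h_N,\delta_N$ from Lemma 1 for the pair $(B_N,\nu_N/2)$;
- $h_N',\delta_N'$ from Lemma 1 for the pair $(B_N,\delta_N/(2K_N))$.

Let $N(q)=\lfloor|q|\rfloor+1$, and fix a continuous function $\eta$ with

$$
0<\eta(q)\le h'_{N(q)}\big(\delta'_{N(q)}\big)^2/6 .
$$

The controller has two modes.

**Tracking mode.** With the stored $N$ and $r$, run (5) with $k=k_N$ and apply $u=u_r-S_{k_N}(z)$. As soon as $|(e,x_c)|\ge\delta_N$, set $x_c=-q$ and $\mu=1$, and enter the braking mode.

**Braking mode.** With $z=q+x_c$, use

$$
\dot x_c=-z,\qquad \dot\mu=|z|^2-\mu,\qquad u=-\alpha\tanh q-\alpha\tanh z. \tag{12}
$$

As soon as $\mu+|z|^2\le\eta(q)$, store $N=N(q)$ and the plan $r$ from $(t,q)$, set $x_c=0$, and enter the tracking mode.

The following is our main result.

**Proposition 3.** Let Assumption 1 hold, let $0\in\operatorname{int}\mathcal U$, let $q_d$ be strictly feasible, and let $\lambda>0$. Start the above controller in the tracking mode with $N=0$ and $r=q_d$. Then, for all initial values of $q,p,x_c$, it switches at most twice and satisfies O1–O3 with rate $\lambda$ and $Y=(\tilde q,\dot{\tilde q},x_c)$.

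*Proof.* O1 holds by construction. O2 holds because $u_r\in\mathcal U_\alpha$ and $[-2\alpha,2\alpha]^n\subset\mathcal U$. Let $|Y(t_0)|\le R$. In this proof, "bounded" means bounded in terms of $R$, independently of $t_0$.

*Step 1: the first tracking period.* This period may have length zero. While it lasts, $|(e,x_c)|\le\delta_0$, so $|q|\le B_0+1$ and $\dot H=\dot q^\top u\le C(1+H)$. Hence the solution does not blow up, and it is bounded over bounded time spans.

If the period lasts until $t_0+h_0$, Lemma 1 gives $|\dot e(t_0+h_0)|\le\nu_0/2$, so $|\zeta(t_0+h_0)|\le\nu_0$. By Lemma 2,

$$
|\zeta(t)|\le K_0\nu_0\exp(-\lambda(t-t_0-h_0))
$$

for the rest of the period. Switching is impossible once the right side is below $\delta_0$. So either there is no switch and this estimate holds forever, or braking begins at a time $t_1$ with $t_1-t_0$ and the state bounded. We continue with the second case.

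*Step 2: braking ends in bounded time.* Along (12) we have $\dot z=\dot q-z$. Hence

$$
E_b=H+\alpha\sum_{i=1}^n(\ln\cosh q_i+\ln\cosh z_i)
\quad\text{satisfies}\quad
\dot E_b=-\alpha z^\top\tanh z .
$$

Since $V\ge0$, the variables $q,z,\dot q,x_c$ remain bounded. On bounded sets, $z^\top\tanh z$ dominates a positive multiple of $|z|^2$. So $\int|z|^2dt$ over the braking period is bounded.

From (12), $\mu\ge0$ and $\int\mu\,dt\le1+\int|z|^2dt$. On the other hand, $\mu+|z|^2>\eta(q)$ until the period ends, and $\eta(q)$ has a positive lower bound depending only on $R$. Therefore braking ends at a time $\bar t$ with $\bar t-t_1$ bounded. The point $\bar q=q(\bar t)$ and the index $N=N(\bar q)$ are bounded too.

*Step 3: the velocity is small at the second switch.* During braking, $F=\mu+|x_c+\bar q|^2$ satisfies

$$
\dot F=|z|^2-\mu-2(x_c+\bar q)^\top z=-F+|q-\bar q|^2 .
$$

Just before the switch, $F=\mu+|z|^2\le\eta(\bar q)$. Thus

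$$
\exp(t_1-\bar t)F(t_1)+\int_{t_1}^{\bar t}\exp(t-\bar t)\,|q(t)-\bar q|^2dt\le\frac{h_N'(\delta_N')^2}{6}\le\frac16 .
$$

As $F(t_1)\ge1$, we get $\bar t-t_1\ge\ln6>h_N'$. On $I=[\bar t-h_N',\bar t]$ the exponential weight exceeds $1/3$, so

$$
\int_I|q-\bar q|^2dt\le h_N'(\delta_N')^2/2 .
$$

Hence $|q-\bar q|\le\delta_N'$ on at least half of $I$. Lemma 1, applied to the constant $B_N$-curve $\bar q$, gives $|\dot q(\bar t)|\le\delta_N/(2K_N)$.

*Step 4: the last tracking period.* After the switch, $\zeta(\bar t)=(0,\dot q(\bar t),0)$. Lemma 2 gives

$$
|\zeta(t)|\le\tfrac12\delta_N\exp(-\lambda(t-\bar t)),
$$

so no further switch occurs. From time $\bar t+T_N$ on, $r=q_d$ and $Y=\zeta$.

Only finitely many $N$ can occur for a given $R$. In all cases, therefore, $|Y(t)|\le C_R'\exp(-\lambda(t-t_0))$. This proves (3) when $|Y(t_0)|\ge\delta_0/(2K_0)$. For smaller initial errors, Lemma 2 applies from $t_0$, excludes switching, and gives (3) with the constant $K_0$. ∎

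**Remark 4.** The boxes with $0\in\operatorname{int}\mathcal U$ are exactly the nondegenerate boxes for which every system and every strictly feasible reference admit global tracking. Suppose, say, that $\underline u_1\ge0$. The other cases are symmetric. Take $M=I$ and $V=a\sum_i(1-\cos q_i)$. For large $a$, there is a constant $q_d$ whose torque is the center of $\mathcal U$. The energy $\frac12\dot q_1^2+a(1-\cos q_1)$ cannot decrease while $\dot q_1>0$. If it starts above $2a$ with $\dot q_1>0$, then $q_1\to\infty$ for every admissible input.

**Remark 5.** The margin in Definition 1 cannot be dropped. Consider $\ddot q+\sin q=u$ with $|u|\le1/2$ and $q_d=5\pi/6$, so that $u_d=1/2$. Every admissible input gives $\ddot q<0$ on $(\pi/6,5\pi/6)$. A motion starting at rest just below $q_d$ must therefore reach $\pi/2$, which contradicts (3).

### 3.6 Necessity of switching for weak actuators

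Call a controller *regular* if it has the form

$$
\dot x=\Gamma(t,q,p,x),\qquad u=\Upsilon(t,q,p,x)\in\mathcal U,\qquad x\in\mathbb R^m,
$$

where $\Gamma,\Upsilon$ are continuous and locally Lipschitz in $(q,p,x)$, and $x(0)$ depends continuously on $(q(0),p(0))$. The next proof adapts the argument of [16].

**Proposition 4.** In each of the following cases, every regular controller has a closed-loop solution with $q(t)\in\Omega$ throughout its forward interval of existence.

1. The system is $\ddot q+\sin q=u$ with $|u|\le\overline u<1$, and $\Omega=[\pi/2,3\pi/2]+2\pi j$ for any integer $j$.
2. $V$ has a nondegenerate local maximum $q^\circ$. The set $\Omega$ is the component of $\{V\ge V(q^\circ)-\varepsilon\}$ containing $q^\circ$, with $\varepsilon>0$ small. The box $\mathcal U$ lies in a sufficiently small ball about zero, depending on $\varepsilon$.

*Proof.* We first show that a motion which reaches $\partial\Omega$ from inside, or starts there at rest, leaves $\Omega$ immediately. In case 1, the acceleration points strictly outward at both endpoints.

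In case 2, Morse's lemma shows that $\Omega$ is diffeomorphic to a closed ball and that $g\ne0$ on $\partial\Omega$. Moreover,

$$
\frac{d^2}{dt^2}V(q)=\left[\dot q^\top\nabla^2V\,\dot q-g^\top M^{-1}c(q,\dot q)\right]+g^\top M^{-1}(u-g).
$$

Near $q^\circ$, the bracket is a negative definite quadratic form in $\dot q$. For small $u$, the last term is negative on $\partial\Omega$. The motions in question have $\frac{d}{dt}V\le0$ on the boundary, so they leave immediately.

Now suppose that every solution starting at rest in $\Omega$ reaches $\partial\Omega$. By immediate exit and continuous dependence, the first hitting time is continuous in $q(0)$. The hitting point then defines a retraction of $\Omega$ onto $\partial\Omega$. No such retraction exists for a closed ball. ∎

**Remark 6.** When $M$ and $V$ are periodic, $\Omega$ can be translated away from any bounded reference, so no regular controller tracks globally. For the pendulum the threshold is sharp. If $\overline u>1$, Proposition 2 tracks every strictly feasible reference smoothly. If $0<\overline u<1$, no regular controller tracks any of them globally, while Proposition 3 tracks each of them.

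## 4 Application to the PERA model

We check the hypotheses analytically for the three-joint model of the Philips Experimental Robot Arm (PERA) in [1, Section 4]. The nonzero inertia entries are

$$
M_{11}=0.054+0.39936\sin^2q_1,\quad M_{22}=0.42336,\quad M_{33}=0.02,\quad M_{13}=M_{31}=0.02\cos q_1 .
$$

Up to a constant,

$$
V=-6.17376\cos q_1+1.5696\,(\cos q_2\sin q_1\sin q_3-\cos q_1\cos q_3).
$$

Hence $|g_1|<7.75$ and $|g_2|,|g_3|<1.57$, strictly within the motor limits $(18.77,\,3.32,\,7.72)$.

The reference of [1] with radius $0.2$ and frequency $\omega$ is

$$
q_d=(0,\ a_0\sin\omega t,\ \pi/2-a_0\cos\omega t),\qquad a_0=\arcsin(5/12)<0.4298 .
$$

The first derivatives of $M$ vanish at $q_1=0$, so $c(q_d,\dot q_d)=0$ and

$$
|u_{d,1}|,\ |u_{d,3}|\le1.57+0.009\,\omega^2,\qquad |u_{d,2}|\le0.182\,\omega^2 .
$$

With the actual motors, Proposition 2 therefore gives smooth global tracking for each $0<\omega\le4.2$. For $0<\omega\le1$, Proposition 3 gives global tracking even with the limits reduced to $(1.6,\,0.2,\,1.6)$. The first two motors then supply only about 21% and 13% of the peak gravity torques on their joints.

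## 5 Concluding remarks and future work

For a known smooth model with potential energy bounded from below, every strictly feasible trajectory can be tracked globally from position measurements, provided that zero torque is interior to the actuator limits. If the actuators also dominate the potential forces with a margin, a smooth controller with $n+2$ states suffices. Otherwise two switches suffice, and a regular controller need not exist.

The results assume exact measurements, and we have not tested the controllers experimentally. Small margins lead to small thresholds and may cause long transients. The arcs in Lemma 3 come from an existence argument, with no bound on their duration or on the cost of computing them. Such bounds, and the tolerance of both designs to noise and model error, remain to be studied.
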